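\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\let\epsilon\varepsilon
\let\phi\varphi
\def\X{{\cal X}}
\def\N{\mathbb N}
\def\C{\mathcal C}
\def\M{\mathcal M}
\def\F{\mathcal F}
\def\Z{\mathcal Z}
\def\E{{\bf E}}
\def\I{{\bf 1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{On Bayesian Predictors for Arbitrary Misspecified Families of Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sequence prediction with a model that may be wrong. Observations take values in an arbitrary measurable space and are generated by an arbitrary process $P$. A class $\C$ of process measures and a predictor $\rho$ are given, and $P$ need not belong to $\C$. We show that there is a single discrete prior on $\C$ whose cumulative Kullback--Leibler loss, for every $P$ and every time $n$, exceeds that of $\rho$ by at most $\delta+\Psi(\delta,n)+O(1)$. Here $\delta$ is the smallest loss that a discrete prior on $\C$ can achieve when $P$ and $n$ are known in advance. We find all non-decreasing remainders $\Psi\ge0$ for which this is true: it is necessary and sufficient that $\Psi(0,n)\to\infty$ and $\sum_n e^{-\Psi(n,n)}<\infty$. A corresponding bound holds with high probability, uniformly in time. When an upper bound $\delta$ on the misspecification is known, the exact excess loss is the root $m\ge1$ of $m-1-\log m=\delta$, plus a term that grows arbitrarily slowly.

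Ryabko's theorems on the universality of Bayesian mixtures concern finite alphabets and data from (or predictable by) the class, and follow as special cases. Another consequence is that, whenever some predictor competes with $\C$ on all data, some Bayesian predictor is within a factor of two of the best element of $\C$ on all data. This factor is optimal.
\end{abstract}

\section{Introduction}
A sequence $x_1,x_2,\dots$ of elements of a set $\X$ is revealed one term at a time, and a forecaster has to announce a probability distribution for each term before seeing it. The forecaster has a model, which is a class $\C$ of probability measures on $\X^\infty$. The Bayesian way to use it is to put a prior on $\C$ and to predict with the resulting mixture. Ryabko \cite{R10} proved that nothing is lost in this way if $\X$ is finite and the model is correct: if some predictor has vanishing expected average Kullback--Leibler (KL) error on every measure in $\C$, then so does a mixture of countably many elements of $\C$. For data that do not come from the model, he later showed that every prior may be worse than the best predictor by an amount linear in time \cite{R16}.

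The contribution of this work is to determine how much is lost, with no assumptions on the class, the alphabet or the data. Let $d_n(P,\rho)$ be the expected cumulative KL error of a predictor $\rho$ on $n$ observations generated by $P$. Let $\delta_n(P)$ be the infimum of this error over all countable mixtures of elements of $\C$. For every $\C$ and $\rho$ we find one countable mixture $\nu$ such that
\begin{equation}\label{eq:intro}
 d_n(P,\nu)\le d_n(P,\rho)+\delta_n(P)+\Psi(\delta_n(P),n)+K\qquad\text{for all $P$ and all $n$,}
\end{equation}
where $K$ depends only on $\Psi$. We also characterize the non-decreasing functions $\Psi$ for which this is possible.

The {\bf motivation} is that a model is rarely known to be correct, so a guarantee should degrade gradually as the data move away from it. Inequality~(\ref{eq:intro}) can be read in two ways. If the model is nearly correct, then $\nu$ is nearly as good as $\rho$. If instead $\rho$ predicts the data well, then $\nu$ is nearly as good as the best prior chosen with knowledge of $P$, however wrong the model is.

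{\bf Prior work.} The theorem of \cite{R10} was extended in \cite{R11} to data that are predicted by some element of $\C$, and in \cite{R17} to classes whose minimax asymptotic error is positive. The strongest published form known to us is that of \cite{R19}; see also the book \cite{R20}. It states that for finite $\X$ and any $\C$ and $\rho$ there is a countable mixture $\nu$ with
\begin{equation}\label{eq:old}
 d_n(\mu,\nu)\le d_n(\mu,\rho)+8\log n+O(\log\log n)\qquad\text{for all }\mu\in\C,
\end{equation}
where the last term depends on $|\X|$. The remainder cannot be made bounded \cite{R18,R19}. The true order of the remainder and the extension to infinite alphabets are posed as open problems in \cite{R18}. For unrestricted data, the example of \cite{R16} forces every prior to suffer twice the loss of the best predictor. Misspecified prediction has also been studied for a given prior under regularity conditions \cite{Shalizi}, and through minimax regret \cite{FP,VF}.

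For one fixed $n$, the closest result is the four points property of Csisz\'ar and Tusn\'ady \cite{CT}. On a finite space, if $\nu$ minimizes $d_n(\rho,\cdot)$ over a convex set and the minimum is finite, then $d_n(P,\nu)\le d_n(P,\rho)+d_n(P,\mu)$ for all $P$ and all $\mu$ in the set. For finite $\X$, a weighted sum of such projections over $n$ leads to~(\ref{eq:intro}) with a remainder slightly larger than $\log n$. This argument has two limitations. It gives only remainders that satisfy Kraft's inequality in $n$. Moreover, on general spaces the projection \cite{Li,LGH,LRR} need not be a mixture, or even a probability measure. Our proofs have to overcome both. The other ideas that we borrow are credited where they are used.

{\bf The results.} The main result (Theorems~\ref{th:main} and~\ref{th:nec}) is that a non-negative function $\Psi$, non-decreasing in each argument, can be used in~(\ref{eq:intro}) if and only if
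\begin{equation}\label{eq:cond}
 \lim_{n\to\infty}\Psi(0,n)=\infty\qquad\text{and}\qquad\sum_{n=1}^\infty e^{-\Psi(n,n)}<\infty .
\end{equation}
Sufficiency holds on every measurable alphabet, and necessity already holds for countable classes of binary processes. For example, one can take $\Psi(\delta,n)=2\log(1+\delta)+\theta(n)$, where $\theta$ increases to infinity as slowly as we like. In the boundary case $P\in\C$, this replaces the remainder in~(\ref{eq:old}) by $\theta(n)+K$, on any alphabet. The same mixture satisfies a version of~(\ref{eq:intro}) for the realized losses, with high probability and for all $n$ at once. It also follows that the factor of two found in \cite{R16} is the worst possible.

In two situations we obtain exact answers, with no unspecified constant. One is that of a known bound on $\delta_n(P)$ (Theorem~\ref{th:exact}). The other is that of individual sequences over a finite alphabet (Theorem~\ref{th:ind}).

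Section~\ref{s:pre} fixes the notation and collects the tools. Section~\ref{s:ba} proves the upper bound and gives examples. Section~\ref{s:ch} contains the converse and the exact results, and Section~\ref{s:disc} lists what remains open.

\section{Preliminaries}\label{s:pre}
Let $\X$ be a measurable space, $\F$ the product sigma-field on $\X^\infty$, and $\F_n$ the sigma-field generated by $x_{1..n}:=(x_1,\dots,x_n)$, $n\in\N=\{1,2,\dots\}$. The words measure, process and predictor all refer to probability measures on $(\X^\infty,\F)$. For finite $\X$, $\mu(x_{1..n})$ is the probability of a word. In general it is the density of $\mu$ on $\F_n$ with respect to a measure dominating those under consideration. We write $\langle x\rangle$ for the measure concentrated on a sequence $x$. Logarithms are natural, and $0\cdot\infty=0$.

The loss of a predictor $\rho$ on a process $P$, and its asymptotic average, are
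$$
 d_n(P,\rho):=\E_P\log\frac{P(x_{1..n})}{\rho(x_{1..n})},\qquad D(P,\rho):=\limsup_{n\to\infty}\frac1n d_n(P,\rho).
$$
For finite or standard Borel $\X$, the chain rule identifies $d_n$ with the expected sum of the KL errors of the first $n$ forecasts. We say that $\rho$ {\em predicts} $P$ if $D(P,\rho)=0$.

\begin{definition}[mixtures, misspecification]
For a non-empty set $\C$ of measures, let $\M$ be the set of all measures $\sum_{k\in\N}w_k\mu_k$ with $\mu_k\in\C$, $w_k\ge0$ and $\sum_kw_k=1$. For any process $P$, let
$$
 \delta_n(P):=\inf_{\mu\in\M}d_n(P,\mu).
$$
\end{definition}
The set $\M$ is closed under countable convex combinations. We have $\delta_n(P)\le\inf_{\mu\in\C}d_n(P,\mu)$, and $\delta_n(P)=0$ for $P\in\C$. An upper bound that involves an infinite divergence is regarded as trivially true.

\medskip\noindent{\bf Likelihood ratios.} Fix a predictor $\rho$. For a measure $\nu$, let $Z_n(\nu)$ be the density with respect to $\rho$ of the absolutely continuous part of $\nu$, both measures being restricted to $\F_n$. Thus $Z_n(\nu)=\nu(x_{1..n})/\rho(x_{1..n})$, and $Z_n$ respects countable convex combinations.

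Since $\C$ need not be dominated, we use the following convention. For each measure $\mu$ there is a $\rho$-null set $S_n^\mu\in\F_n$ outside which $\mu$ is absolutely continuous with respect to $\rho$ on $\F_n$. {\em When an $\F_n$-measurable function that is defined $\rho$-a.s., such as $Z_n(\nu)$ or a limit of such ratios, is considered under $\mu$, it is given the value $\infty$ on $S_n^\mu$.} It is then defined $\mu$-a.s., whatever the choice of $S_n^\mu$. Weak inequalities and limit relations between such functions that hold $\rho$-a.s.\ also hold $\mu$-a.s. Countably many measures can share the same set $S_n$, so expectations are linear in $\mu$.

The first lemma collects standard facts; its middle statement is Ville's inequality \cite{Ville}.
\begin{lemma}\label{l:ville}
For every measure $\nu$, $n\in\N$, $u>0$ and $\lambda\in(0,1)$,
$$
 \E_\nu\frac1{Z_n(\nu)}\le1,\qquad \nu\Big(\inf_kZ_k(\nu)<u\Big)\le u,\qquad \E_\nu\sup_kZ_k(\nu)^{-\lambda}\le\frac1{1-\lambda}.
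$$
\end{lemma}
\begin{proof}
The first expectation equals $\rho(Z_n(\nu)>0)$. If $\tau$ is the first $k$ with $Z_k(\nu)<u$, then $\nu(\tau=k)\le u\rho(\tau=k)$; now sum over $k$. Consequently, the last expectation is at most $1+\int_1^\infty y^{-1/\lambda}dy=1/(1-\lambda)$.
\end{proof}

The second lemma is an instance of the Donsker--Varadhan change of measure inequality.
\begin{lemma}\label{l:dv}
Let $\lambda>0$, and suppose that $\E_\mu Z_n(\nu)^{-\lambda}\le e^a<\infty$ for all $\mu\in\M$. Then for every $P$
$$
 d_n(P,\nu)\le d_n(P,\rho)+(\delta_n(P)+a)/\lambda .
$$
\end{lemma}
\begin{proof}
Assume $d_n(P,\rho)<\infty$ and take any $\mu\in\M$ with $d_n(P,\mu)<\infty$. Write $Z=Z_n(\nu)$, and let $p=dP/d\mu$ on $\F_n$. We have $P(S_n^\mu\cup S_n^\nu)=0$ and $\E_P(Z^{-\lambda}/p)\le\E_\mu Z^{-\lambda}\le e^a$. Hence $0<Z<\infty$ $P$-a.s., and Jensen's inequality gives $-\lambda\E_P\log Z\le a+d_n(P,\mu)$. Since $d_n(P,\nu)=d_n(P,\rho)-\E_P\log Z$, it remains to take the infimum over $\mu$.
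\end{proof}

Finally, we need two intersection theorems.
\begin{theorem}[Knaster, Kuratowski and Mazurkiewicz \cite{KKM}]\label{th:kkm}
Let $A_1,\dots,A_r$ be closed subsets of a simplex with vertices $v_1,\dots,v_r$. If for each non-empty $I\subset\{1,\dots,r\}$ the face spanned by $\{v_i:i\in I\}$ is contained in $\bigcup_{i\in I}A_i$, then $\bigcap_{i=1}^rA_i\ne\emptyset$.
\end{theorem}

Let $L^0_+$ denote the set of finite non-negative random variables on a probability space, identified when a.s.\ equal, with the topology of convergence in probability.
\begin{theorem}[{\v Zitkovi\'c \cite[Theorem 3.1]{Zit}}]\label{th:zit}
Let $\Z\subset L^0_+$ be closed, convex and bounded in probability. If every finite subfamily of a family of closed convex subsets of $\Z$ has a common point, then the whole family has one.
\end{theorem}

\section{Bayes predictors for data from outside the class}\label{s:ba}
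Lemma~\ref{l:ville} controls the ratio $Z_n(\nu)$ when the data come from $\nu$ itself, whereas Lemma~\ref{l:dv} requires control under every $\mu\in\M$. We first show that, for a suitable mixture $\nu$, one can pass from the former to the latter at an arbitrarily small cost. The main theorem is then obtained by choosing which inequality to transfer.

\begin{theorem}\label{th:tr}
Let $\C$ and $\rho$ be arbitrary. Let $g_n:[0,\infty]\to[0,\infty]$, $n\in\N$, be non-increasing lower semicontinuous functions with $g_n(\infty)=0$, such that
\begin{equation}\label{eq:diag}
 \E_\nu\sup_ng_n(Z_n(\nu))\le1\qquad\text{for all }\nu\in\M.
\end{equation}
Let $\theta(n)>0$, $\theta(n)\to\infty$. Assume one of the following:
\begin{itemize}
\item[(a)] $\X$ is finite and $\epsilon=0$;
\item[(b)] $\X$ is arbitrary, $\epsilon>0$, each $g_n$ is convex on $[0,\infty)$, and for each $n$ and $\eta>0$ there is $b\in(0,\infty)$ such that $g_n(z)\le\eta+b/z$ for all $z$.
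\end{itemize}
Then there is $\nu\in\M$ such that
\begin{equation}\label{eq:tr}
 \E_\mu\sup_ng_n\big(e^{\theta(n)}Z_n(\nu)\big)\le1+\epsilon\qquad\text{for all }\mu\in\M.
\end{equation}
\end{theorem}
The conditions on $g_n$ in (b) hold for the maximum of finitely many functions $az^{-\lambda}$ with $a>0$ and $0<\lambda\le1$.

The first step of the proof is the fixed point argument behind Fan's minimax inequality \cite{Fan} and Levin's neutral measure \cite{Levin}. The second passes to a limit, as in \cite[Section 4]{Zit}. The remaining steps replace this limit by an actual mixture. On an infinite alphabet, a limit of mixtures need not be dominated by any multiple of a mixture. For instance, the uniform densities on $[1/k,1]$, $k\ge2$, converge to $1$ on $(0,1]$, but each of their mixtures tends to $0$ at the origin. The small sets on which the approximation fails therefore need separate treatment.

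\begin{proof}
Consider sequences $z=(z_n)_{n\in\N}$ of finite non-negative functions, where $z_n$ is $\F_n$-measurable and defined $\rho$-a.s. They form the space $L^0_+$ over the disjoint union of the spaces $(\X^\infty,\F_n,2^{-n}\rho)$. Let $\Z$ be the closure in this space of the convex set of all sequences $Z(\nu)=(Z_n(\nu))_{n\in\N}$, $\nu\in\M$. By Fatou's lemma, $\E_\rho z_n\le1$ for $z\in\Z$, so $\Z$ is bounded in probability. For $\mu\in\M$ put
$$
 J(\mu,z):=\E_\mu\sup_ng_n(z_n),\qquad \Z_\mu:=\{z\in\Z:J(\mu,z)\le1\}.
$$
Each $\Z_\mu$ is closed. Indeed, a convergent sequence in $\Z$ has a subsequence along which every coordinate converges $\rho$-a.s., and hence $\mu$-a.s. Lower semicontinuity of the $g_n$ and Fatou's lemma then apply.

\smallskip\noindent{\em Step 1: finitely many measures.}
Take $\mu_1,\dots,\mu_r\in\M$. For a probability vector $w$ let $\nu_w:=\sum_iw_i\mu_i$. The map $w\mapsto Z(\nu_w)$ is continuous, so the sets $A_i:=\{w:Z(\nu_w)\in\Z_{\mu_i}\}$ are closed. By~(\ref{eq:diag}),
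$$
 \sum_iw_iJ(\mu_i,Z(\nu_w))=J(\nu_w,Z(\nu_w))\le1,
$$
so every $w$ belongs to some $A_i$ with $w_i>0$. By Theorem~\ref{th:kkm}, the sets $\Z_{\mu_1},\dots,\Z_{\mu_r}$ have a common point.

\smallskip\noindent{\em Step 2: all measures.}
In case (a), $\Z$ is a closed subset of the product of the intervals $[0,1/\rho(x_{1..n})]$ over the words of positive $\rho$-probability, so it is compact. In case (b), the sets $\Z_\mu$ are convex and Theorem~\ref{th:zit} applies. In both cases there is $z^*\in\Z$ with
\begin{equation}\label{eq:star}
 J(\mu,z^*)\le1\qquad\text{for all }\mu\in\M.
\end{equation}

\smallskip\noindent{\em Step 3: a mixture for a small set.}
We claim that for every $n$ and $B\in\F_n$ there is $\gamma_{n,B}\in\M$ such that
\begin{equation}\label{eq:small}
 \E_\mu\big[\I_B\,Z_n(\gamma_{n,B})^{-1}\big]\le8\rho(B)\qquad\text{for all }\mu\in\M.
\end{equation}
Let $A\in\F_n$ with $\rho(A)>0$. Apply Steps 1 and 2 with $\rho(\cdot|A)$ in place of $\rho$, using the convex function $1/z$ at time $n$ and the zero function at all other times. Condition~(\ref{eq:diag}) holds by Lemma~\ref{l:ville}. This change of reference measure multiplies $Z_n$ by $\rho(A)$ on $A$, and adds the complement of $A$ to $S_n^\mu$. We obtain a finite $\F_n$-measurable function $y$ such that $\E_\mu[\I_Ay^{-1}]\le\rho(A)$ for all $\mu\in\M$. On $A$, this function is a $\rho$-a.s.\ limit of functions $Z_n(\gamma)$, $\gamma\in\M$. Hence there is $\gamma\in\M$ for which the set $A':=A\cap\{Z_n(\gamma)<y/2\}$ satisfies
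\begin{equation}\label{eq:once}
 \rho(A')\le\rho(A)/4,\qquad \E_\mu\big[\I_{A\setminus A'}Z_n(\gamma)^{-1}\big]\le2\rho(A)\quad\text{for all }\mu\in\M.
\end{equation}
If $\rho(A)=0$, then~(\ref{eq:once}) holds with $A'=A$ and any $\gamma$.

Starting from $A^{(1)}:=B$, apply~(\ref{eq:once}) to $A^{(i)}$ to obtain $\gamma^{(i)}$ and $A^{(i+1)}:=(A^{(i)})'$. Let $\gamma_{n,B}:=\sum_i2^{-i}\gamma^{(i)}$. The set $\bigcap_iA^{(i)}\in\F_n$ is $\rho$-null, so $Z_n(\gamma_{n,B})=\infty$ $\mu$-a.s.\ on it. Therefore the left-hand side of~(\ref{eq:small}) is at most $\sum_i2^i\cdot2\cdot4^{1-i}\rho(B)=8\rho(B)$.

\smallskip\noindent{\em Step 4: the predictor.}
Let $\kappa:=\exp(-\frac12\min_n\theta(n))\in(0,1)$. Choose integers $0=N_0<N_1<\cdots$ such that
$$
 e^{-\theta(n)}\le\kappa^{k+1}\qquad\text{whenever }n>N_{k-1},\ k\in\N.
$$
Let $\eta_n>0$ be numbers to be fixed in Step~5. Since $z^*\in\Z$, for each $l\in\N$ we can find $\nu_l\in\M$ such that the sets $B_{l,n}:=\{Z_n(\nu_l)<\kappa z^*_n\}$ satisfy $\rho(B_{l,n})\le2^{-l}\eta_n$ for all $n\le N_l$. For $N_{k-1}<n\le N_k$ put $B_n:=\bigcup_{l\ge k}B_{l,n}$. Then $B_n\in\F_n$ and $\rho(B_n)\le\eta_n$. Define
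$$
 \nu:=\sum_{l\in\N}(1-\kappa)\kappa^l\nu_l+(1-\kappa)\sum_{n\in\N}2^{-n}\gamma_{n,B_n}.
$$
The weights sum to $1$, so $\nu\in\M$. If $N_{k-1}<n\le N_k$, then $\rho$-a.s.\ outside $B_n$
\begin{equation}\label{eq:dom}
 e^{\theta(n)}Z_n(\nu)\ge e^{\theta(n)}\sum_{l\ge k}(1-\kappa)\kappa^{l+1}z_n^*=e^{\theta(n)}\kappa^{k+1}z_n^*\ge z_n^*.
\end{equation}

\smallskip\noindent{\em Step 5: the bound.}
In case (a), take $\eta_n$ smaller than the least positive value of $\rho(x_{1..n})$. Then $\rho(B_n)=0$, and~(\ref{eq:tr}) follows from~(\ref{eq:star}) and~(\ref{eq:dom}).

In case (b), choose $b_n$ with $g_n(z)\le\epsilon2^{-n-1}+b_n/z$. Use~(\ref{eq:dom}) outside $B_n$, and the inequality $Z_n(\nu)\ge(1-\kappa)2^{-n}Z_n(\gamma_{n,B_n})$ on $B_n$. This gives, $\mu$-a.s.,
$$
 \sup_ng_n\big(e^{\theta(n)}Z_n(\nu)\big)\le\sup_ng_n(z_n^*)+\frac\epsilon2+\sum_n\frac{2^nb_n}{1-\kappa}\,\I_{B_n}Z_n(\gamma_{n,B_n})^{-1}.
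$$
By~(\ref{eq:star}) and~(\ref{eq:small}), the choice $\eta_n:=\epsilon(1-\kappa)4^{-n}/(16b_n)$ makes the $\mu$-expectation of the right-hand side at most $1+\epsilon$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $\Psi:[0,\infty)\times\N\to[0,\infty)$ be non-decreasing in each argument and satisfy~(\ref{eq:cond}). There is a constant $K$, depending only on $\Psi$, with the following property. For every measurable space $\X$, every non-empty set $\C$ of measures and every predictor $\rho$, there is a mixture $\nu=\sum_kw_k\mu_k$, $\mu_k\in\C$, such that both statements below hold for {\em every} process $P$.
\begin{itemize}
\item[(i)] For all $n\in\N$,
\begin{equation}\label{eq:main}
 d_n(P,\nu)\le d_n(P,\rho)+\delta_n(P)+\Psi(\delta_n(P),n)+K.
\end{equation}
\item[(ii)] For every $\mu\in\M$ and $\alpha\in(0,1)$, with $P$-probability at least $1-\alpha$ we have, for all $n$ simultaneously,
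$$
 \log\frac{\rho(x_{1..n})}{\nu(x_{1..n})}\le\Delta_n+\Psi(\Delta_n,n)+K,\quad\text{where }\ \Delta_n:=\max\Big\{0,\log\frac{P(x_{1..n})}{\alpha\,\mu(x_{1..n})}\Big\}.
$$
\end{itemize}
\end{theorem}
The left-hand side in (ii) is understood as $-\log Z_n(\nu)$. It is the realized excess log loss of $\nu$ over $\rho$.

The proof rests on a trade-off in the choice of the exponent $\lambda$. Lemma~\ref{l:dv} charges $\delta/\lambda$ for misspecification $\delta$, so we need $1-\lambda=O(1/\delta)$. By Lemma~\ref{l:ville}, an exponent $\lambda<1$ is paid for only once for all times, at the price $1/(1-\lambda)$. The exponent $\lambda=1$ has price $1$, but has to be paid for at each time separately. We use exponents of the first kind when $\delta<n$ and of the second kind when $\delta\ge n$. This is why the diagonal values $\Psi(n,n)$ appear in~(\ref{eq:cond}).

\begin{proof}
{\em Step 1: the exponents.}
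For $j\ge0$ let $L_j:=2^j-1$ and $\lambda_j:=1-2^{-j-1}$, so that $1/\lambda_j=1+1/L_{j+1}$. Define the finite sets of pairs
$$
 \Lambda_n:=\big\{(1,\Psi(n,n))\big\}\cup\big\{(\lambda_j,\Psi(L_j,n)):L_j\le n\big\}.
$$
All pairs $(\lambda,b)\in\Lambda_n$ have $\lambda\ge1/2$. For every $\delta\ge0$,
\begin{equation}\label{eq:env}
 \min_{(\lambda,b)\in\Lambda_n}(b+\delta/\lambda)\le\delta+\Psi(\delta,n)+1.
\end{equation}
Indeed, if $\delta\ge n$ take the pair with $\lambda=1$. If $\delta<n$ take the $j$ for which $L_j\le\delta<L_{j+1}$.

\smallskip\noindent{\em Step 2: their total price.}
Put $G_n(z):=\max_{(\lambda,b)\in\Lambda_n}(e^bz)^{-\lambda}$ and $q_n:=e^{-\Psi(n,n)}$. By Lemma~\ref{l:ville} and the monotonicity of $\Psi$, for every measure $\nu$ and every $N\in\N$,
\begin{equation}\label{eq:s}
 \E_\nu\sup_{n\ge N}G_n(Z_n(\nu))\le s(N):=\sum_{n\ge N}q_n+\sum_{j\ge0}2^{j+1}e^{-\lambda_j\Psi(L_j,\max\{L_j,N\})}.
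\end{equation}
We check that $s(1)<\infty$. For $N=1$ and $j\ge1$, the $j$th term of the second sum is $2^{j+1}q_{L_j}^{\lambda_j}$. For every $q\ge0$,
$$
 q^{\lambda_j}\le(q+4^{-j})^{\lambda_j}\le(q+4^{-j})\,4^{j2^{-j-1}}\le2(q+4^{-j}).
$$
Since $q_n$ is non-increasing, $\sum_{j\ge1}2^{j-1}q_{L_j}\le\sum_nq_n<\infty$. Thus $s(1)<\infty$.

Each term of the second sum in~(\ref{eq:s}) decreases to $0$ as $N\to\infty$, because $\Psi(0,N)\to\infty$. By dominated convergence, $s(N)\to0$.

\smallskip\noindent{\em Step 3: the predictor.}
Choose $1=n_1<n_2<\cdots$ with $s(n_k)\le4^{1-k}s(1)$. Let $\theta(n):=k\log2$ for $n_k\le n<n_{k+1}$, and put
$$
 c:=1+4s(1),\qquad g_n(z):=c^{-1}G_n(e^{-\theta(n)}z).
$$
As all exponents are at most $1$, we have $g_n\le c^{-1}e^{\theta(n)}G_n$. Hence~(\ref{eq:s}) gives, for every measure $\nu$,
$$
 \E_\nu\sup_ng_n(Z_n(\nu))\le c^{-1}\sum_k2^ks(n_k)\le1 .
$$
Apply Theorem~\ref{th:tr}(b) with $\epsilon=1$, and write $\ell:=\log(2c)>0$. We obtain $\nu\in\M$ such that the variables $W_n:=G_n(Z_n(\nu))$ satisfy
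\begin{equation}\label{eq:W}
 \E_\mu\sup_nW_n\le e^\ell\qquad\text{for all }\mu\in\M.
\end{equation}
Set $K:=1+2\ell$. This number depends only on $\Psi$.

\smallskip\noindent{\em Step 4: proof of (i).}
For each $(\lambda,b)\in\Lambda_n$, inequality~(\ref{eq:W}) gives $\E_\mu Z_n(\nu)^{-\lambda}\le e^{\ell+\lambda b}$ for all $\mu\in\M$. By Lemma~\ref{l:dv},
$$
 d_n(P,\nu)\le d_n(P,\rho)+b+\delta_n(P)/\lambda+2\ell .
$$
Minimize over $\Lambda_n$ and use~(\ref{eq:env}).

\smallskip\noindent{\em Step 5: proof of (ii).}
Use the same sets $S_n$ for $P$ and $\mu$, so that $W_n$ is the same function under both. Let $\tau$ be the first $n$ such that $\alpha\,\mu(x_{1..n})W_n>e^\ell P(x_{1..n})$. Then
$$
 P(\tau=n)\le\alpha e^{-\ell}\,\E_\mu\big[W_n\I_{\{\tau=n\}}\big],
$$
so $P(\tau<\infty)\le\alpha$ by~(\ref{eq:W}). Almost surely on $\{\tau=\infty\}$ we have $\log W_n\le\ell+\Delta_n$ for all $n$. This implies $-\log Z_n(\nu)\le b+\Delta_n/\lambda+2\ell$ for all $(\lambda,b)\in\Lambda_n$. Now use~(\ref{eq:env}) with $\delta=\Delta_n$.
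\end{proof}

The asymptotic consequences need only the choice $\Psi(\delta,n)=2\log n$. Write $D(P,\C):=\inf_{\mu\in\C}D(P,\mu)$.

\begin{corollary}\label{c:as}
For every $\X$, $\C$ and $\rho$ there is $\nu\in\M$ such that for every process $P$:
\begin{itemize}
\item[(i)] if $\rho$ predicts $P$, then $\delta_n(P)\le d_n(P,\nu)\le\delta_n(P)+o(n)$;
\item[(ii)] $D(P,\nu)\le D(P,\rho)+D(P,\C)$.
\end{itemize}
In particular, if $D(P,\rho)\le D(P,\C)$ for all $P$, then $D(P,\nu)\le2D(P,\C)$ for all $P$.
\end{corollary}
\begin{proof}
Apply~(\ref{eq:main}) with $\Psi(\delta,n)=2\log n$. For (ii), bound $\delta_n(P)$ by $d_n(P,\mu)$ for a fixed $\mu\in\C$, divide by $n$, pass to the upper limit, and take the infimum over $\mu$.
\end{proof}
For finite $\X$ and $P\in\C$, statement (i) gives the KL theorem of \cite{R10}, and (ii) gives the comparison with an arbitrary predictor in \cite{R17}. Taking $P$ that is predicted both by $\rho$ and by an element of $\C$ gives the extension in \cite{R11}.

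\medskip\noindent{\bf Example: logarithmic remainders.} For $a,b\ge0$, the function $\Psi(\delta,n)=a\log(1+\delta)+b\log n$ satisfies~(\ref{eq:cond}) exactly when $b>0$ and $a+b>1$. Thus the dependence on time can be traded against the dependence on misspecification. If $a>1$, the term $b\log n$ can be replaced by any non-decreasing unbounded $\theta(n)\ge0$. With this choice, part (ii) of Theorem~\ref{th:main} shows that under every $\mu\in\C$ the realized excess loss of $\nu$ is at most $\theta(n)+O(1)$ with probability~1.

\medskip\noindent{\bf Example: Bernoulli and stationary data.} Let $\X=\{0,1\}$ and let $\C$ be any class; it need not contain a stationary measure or admit a consistent predictor. The Laplace predictor has loss at most $\log(n+1)$ on every Bernoulli i.i.d.\ process. Hence one prior on $\C$ satisfies $d_n(P,\nu)\le\delta_n(P)+O(\log n)$, uniformly over Bernoulli $P$. Next, there is a measure that predicts all stationary processes \cite{BR88}. By Corollary~\ref{c:as}(i), one prior on $\C$ is as good as every other, up to $o(n)$, on every stationary process.

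\medskip\noindent{\bf Example: real-valued data.} Let $P_a$ be the i.i.d.\ process with marginal $N(a,1)$, and let $\rho$ be the mixture of the $P_a$ with $a\sim N(0,1)$. The formula for the divergence between Gaussian vectors gives $d_n(P_a,\rho)\le\frac12\log(n+1)+a^2/2$. Thus, for $\theta$ as above, every class $\C$ of real-valued processes, dominated or not, carries a discrete prior with
$$
 d_n(P_a,\nu)\le\delta_n(P_a)+2\log(1+\delta_n(P_a))+\tfrac12\log(n+1)+a^2/2+\theta(n)+K
$$
for all $a$ and $n$.

\medskip\noindent{\bf Example: the factor of two is attained.} This is a simplified form of the example in \cite{R16}. Let $\X=\{0,1,2\}$. For $y\in\{0,1\}^\infty$, let $\mu_y$ output $y_{1..T}$ and then only 2s, where $\Pr(T\ge t)=2^{-t}$, $t\ge0$. Let $\C$ consist of all the $\mu_y$. Let $\rho$ output $T'$ fair bits and then only 2s, where $\Pr(T'\ge t)=1/(t+1)$. Then $\rho(x_{1..n})\ge\mu_y(x_{1..n})/(n+1)^2$ for all words and all $y$, so $D(P,\rho)\le D(P,\C)$ for all $P$.

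A mixture $\nu$ with any prior $V$ on $y$, discrete or not, gives a binary word $x_{1..n}$ the probability $2^{-n}V(y_{1..n}=x_{1..n})$. Choosing the less likely bit at each step, we find a binary sequence $x$ with $\nu(x_{1..n})\le4^{-n}$ for all $n$. For $P=\langle x\rangle$ we have $D(P,\C)=\log2$ and $D(P,\nu)\ge2\log2$.

\section{Characterizing attainable bounds}\label{s:ch}
We now ask whether the remainder in Theorem~\ref{th:main} can be reduced. Up to the constant $K$, it cannot. After showing this, we turn to two settings in which the constant can be determined as well. The classes in the lower bounds of this section are finite or countable, so these bounds apply to all priors.

\subsection{Necessity of the two conditions}
\begin{theorem}\label{th:nec}
Let $\Psi:[0,\infty)\times\N\to[0,\infty)$ be non-decreasing in each argument and violate~(\ref{eq:cond}). Then there are a countable class $\C$ of binary processes and a predictor $\rho$ such that, for every $\nu\in\M$ and every $K$, inequality~(\ref{eq:main}) fails for some $n$ and some deterministic $P$.
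\end{theorem}
\begin{proof}
{\em The first condition.} Suppose that $\Psi(0,n)$ is bounded. Here we use the example of \cite{R18,R19}. Let $\C$ consist of the measures $\langle x\rangle$ with $x$ eventually zero, and let $\rho$ be the fair coin measure. For $\nu\in\M$ we have $u_n:=\nu(x_n=1)\to0$ by dominated convergence. Some word of length $n$ that ends in 1 has $\nu$-probability at most $2^{1-n}u_n$. Extend it by zeros, and let $P\in\C$ be the corresponding measure. Then $\delta_n(P)=0$, while $d_n(P,\nu)-d_n(P,\rho)\ge-\log(2u_n)\to\infty$.

{\em The second condition.} Suppose that $\sum_ne^{-\Psi(n,n)}=\infty$. Let $P=\rho=\langle0^\infty\rangle$, and let $\C$ consist of the measures
$$
 \mu_k:=e^{-k}\langle0^k1^\infty\rangle+(1-e^{-k})\langle1^\infty\rangle,\qquad k\in\N.
$$
Then $d_n(P,\rho)=0$ and $\delta_n(P)=d_n(P,\mu_n)=n$. For $\nu=\sum_kw_k\mu_k$,
$$
 \sum_ne^n\nu(0^n)=\sum_kw_k\sum_{n\le k}e^{n-k}<2.
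$$
If~(\ref{eq:main}) held for all $n$, we would have $e^n\nu(0^n)\ge e^{-\Psi(n,n)-K}$, and the series would diverge.
\end{proof}
In both examples $\delta_n(P)$ is attained by an element of $\C$. The characterization is therefore unchanged if misspecification is measured by $\inf_{\mu\in\C}d_n(P,\mu)$.

\subsection{A known level of misspecification}
For $\delta\ge0$, let $m(\delta)$ be the unique $m\ge1$ such that $m-1-\log m=\delta$. Thus $m(\delta)=1+\sqrt{2\delta}+O(\delta)$ as $\delta\to0$, and $m(\delta)=\delta+\log\delta+1+o(1)$ as $\delta\to\infty$.

\begin{theorem}\label{th:exact}
Fix $\delta\ge0$.
\begin{itemize}
\item[(i)] For every $\X$, $\C$, $\rho$ and every positive $\theta(n)\to\infty$, there is $\nu\in\M$ such that
$$
 d_n(P,\nu)\le d_n(P,\rho)+m(\delta)+\theta(n)\qquad\text{for all $P$ and $n$ with }\delta_n(P)\le\delta.
$$
\item[(ii)] For every $\eta>0$ there are a finite class $\C$ of binary processes, a predictor $\rho$ and $N\in\N$ with the following property. For every $\nu\in\M$ there are $P$ and $n\le N$ such that $\delta_n(P)\le\delta$, $d_n(P,\rho)<\infty$ and $d_n(P,\nu)\ge d_n(P,\rho)+m(\delta)-\eta$.
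\end{itemize}
\end{theorem}
Since $\theta$ may be arbitrarily small on $\{1,\dots,N\}$, statement (ii) shows that $m(\delta)$ cannot be replaced in (i) by a smaller number.

\begin{proof}
{\em (i)} Let $\theta_*:=\min_n\theta(n)$, $m':=m(\delta)+\theta_*/4$, $\lambda:=1-1/m'$ and $\epsilon:=\lambda\theta_*/4$. By Lemma~\ref{l:ville}, the functions $g_n(z):=z^{-\lambda}/m'$ satisfy~(\ref{eq:diag}). Theorem~\ref{th:tr}(b), applied with $\theta/2$, gives $\nu\in\M$ such that
$$
 \E_\mu Z_n(\nu)^{-\lambda}\le(1+\epsilon)\,m'e^{\lambda\theta(n)/2}\qquad\text{for all }\mu\in\M\text{ and all }n.
$$
We have $\delta+\log m'\le m'-1=\lambda m'$. So, when $\delta_n(P)\le\delta$, Lemma~\ref{l:dv} bounds the excess loss by
$$
 \frac{\delta+\log m'+\epsilon}{\lambda}+\frac{\theta(n)}2\le m'+\frac{\theta_*}4+\frac{\theta(n)}2\le m(\delta)+\theta(n).
$$

{\em (ii)} Write $m=m(\delta)$ and take integers $M\le H=2^s$. The first $s$ bits of a sequence encode a label in $\{1,\dots,H\}$. The predictor $\rho$ draws the label uniformly and then outputs only 0s. For $k=M,\dots,H$, the measure $\mu_k$ draws the label uniformly from $\{k-M+1,\dots,k\}$ and then outputs $0^k1^\infty$. These measures form $\C$, and $N:=s+H$.

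The density $f(u):=u^{1/m-1}/m$ on $(0,1)$ satisfies
$$
 \int_0^1f(u)\log\frac1u\,du=m,\qquad\int_0^1f(u)\log f(u)\,du=m-1-\log m=\delta.
$$
Let $p_i:=\int_{(i-1)/M}^{i/M}f(u)du$ for $i=1,\dots,M$. Let $P_k$ draw the label $k-M+i$ with probability $p_i$ and then output $0^k1^\infty$. By Jensen's inequality,
$$
 \delta_{s+k}(P_k)\le d_{s+k}(P_k,\mu_k)=\sum_ip_i\log(Mp_i)\le\delta .
$$
Also, $d_{s+k}(P_k,\rho)\le\log H$.

Let $\nu=\sum_lw_l\mu_l$, with $w_l:=0$ for $l>H$. Consider the word formed by the label $k-M+i$ followed by $0^k$. Its $\rho$-probability is $1/H$. Its $\mu_l$-probability is $1/M$ if $k\le l\le k+i-1$, and $0$ otherwise. Hence
$$
 d_{s+k}(P_k,\nu)-d_{s+k}(P_k,\rho)=\sum_{i=1}^Mp_i\log\frac{M}{H(w_k+\dots+w_{k+i-1})}.
$$
The average of $w_k+\dots+w_{k+i-1}$ over $k=M,\dots,H$ is at most $i/(H-M+1)$. By convexity of $-\log$, for some $k$ the last display is at least
$$
 \sum_{i=1}^Mp_i\log\frac Mi+\log\frac{H-M+1}{H}.
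$$
The sum equals $\int_0^1f(u)\log(M/\lceil Mu\rceil)du$, which tends to $m$ as $M\to\infty$ by dominated convergence. It remains to take first $M$ and then $H$ large enough.
\end{proof}

Thus a prior tuned to a large $\delta$ pays $\delta+\log\delta+O(1)+\theta(n)$. One prior cannot in general achieve this for all $\delta$ at once. By Theorems~\ref{th:main} and~\ref{th:nec}, for non-decreasing $\theta\ge0$ the remainder $\log(1+\delta)+\theta(n)$ is attainable if and only if $\sum_ne^{-\theta(n)}/n<\infty$. This already fails for $\theta(n)=\log\log(n+2)$.

\subsection{Individual sequences}
Let $\X$ be finite. For deterministic data, $\delta_n(P)$ is the log loss of the best element of $\C$ in hindsight,
$$
 L(x_{1..n}):=-\log\sup_{\mu\in\C}\mu(x_{1..n}).
$$
In this case the bounds that hold for all levels of misspecification at once can be described exactly.

\begin{theorem}\label{th:ind}
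For a continuous non-decreasing $\phi:[0,\infty)\to\mathbb R$, the following are equivalent.
\begin{itemize}
\item[(i)] For every finite $\X$, every $\C$ and $\rho$, and every positive $\theta(n)\to\infty$, there is $\nu\in\M$ such that for all words $x_{1..n}$ with $L(x_{1..n})<\infty$,
\begin{equation}\label{eq:ind}
 -\log\nu(x_{1..n})\le-\log\rho(x_{1..n})+\phi(L(x_{1..n}))+\theta(n).
\end{equation}
\item[(ii)] $\displaystyle e^{-\phi(0)}+\int_0^\infty e^{t-\phi(t)}dt\le1$.
\end{itemize}
\end{theorem}
For example, $\phi(t)=t+2\log(t+2)$ satisfies (ii). The function $g$ in the proof is, after the substitution $z\mapsto1/z$, an adjuster for the running maximum of a martingale, as studied in \cite{Dawid}.

\begin{proof}
{\em Sufficiency of (ii).} For all $n$ let $g_n=g$, where
$$
 g(z):=\I\{z<e^{-\phi(0)}\}+\int_0^\infty e^t\,\I\{z<e^{-\phi(t)}\}\,dt.
$$
This function is non-increasing, vanishes at $\infty$, and is lower semicontinuous by Fatou's lemma. Ville's inequality and (ii) give~(\ref{eq:diag}). Take $\nu$ from Theorem~\ref{th:tr}(a), and suppose that~(\ref{eq:ind}) fails for some word $x_{1..n}$. Then $\rho(x_{1..n})>0$, and by continuity of $\phi$ there is $t>L(x_{1..n})$ with
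$$
 z:=e^{\theta(n)}\nu(x_{1..n})/\rho(x_{1..n})<e^{-\phi(t)}.
$$
Hence $g(z)\ge1+\int_0^te^vdv=e^t$. By~(\ref{eq:tr}), $\mu(x_{1..n})e^t\le1$ for all $\mu\in\C$, which contradicts $t>L(x_{1..n})$.

{\em Necessity of (ii).} Suppose that (ii) fails. Approximating the integral by lower sums, we find $0=t_1<\dots<t_N$ and $\eta>0$ such that
$$
 \sum_{n=1}^Na_ne^{-\phi(t_n)}>e^\eta,\qquad\text{where }a_1:=1\text{ and }a_n:=e^{t_n}-e^{t_{n-1}}\text{ for }n>1.
$$
Let $\rho=\langle0^\infty\rangle$, and let $\C$ consist of $\mu_k:=e^{-t_k}\langle0^k1^\infty\rangle+(1-e^{-t_k})\langle1^\infty\rangle$, $k=1,\dots,N$. Then $L(0^n)=t_n$ for $n\le N$. Every $\nu=\sum_kw_k\mu_k$ satisfies
$$
 \sum_{n=1}^Na_n\nu(0^n)=\sum_{k=1}^Nw_ke^{-t_k}\sum_{n\le k}a_n=1.
$$
Choose $\theta$ with $\theta(n)=\eta$ for $n\le N$. Then~(\ref{eq:ind}) would give $\nu(0^n)\ge e^{-\phi(t_n)-\eta}$ for these $n$, making the same sum greater than $1$.
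\end{proof}

\section{Discussion}\label{s:disc}
The positive results of \cite{R10,R11,R17,R19} and the negative result of \cite{R16} are explained by one inequality. With a suitable discrete prior, the Bayesian loss is at most the loss of a given predictor plus the misspecification of the model, up to a remainder whose possible forms are given by~(\ref{eq:cond}). When the model is correct the misspecification term vanishes, and when it is wrong both terms may be needed. Finiteness of the alphabet plays no role.

Several questions remain. The prior depends on $\rho$ and is obtained by fixed point and compactness arguments, so our proofs do not give an algorithm for finding it from a description of $\C$. We have not determined the best constant $K$ in Theorem~\ref{th:main}; an exact criterion for expected loss, analogous to Theorem~\ref{th:ind}, would contain Theorem~\ref{th:exact} as a special case. Finally, our bounds are sharp in the worst case over $\C$ and $\rho$. The question, raised in \cite{R16}, of which particular classes admit a Bayesian predictor with vanishing regret on all data is not settled here.

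\end{document}
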